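\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact synchrony in networks of pulse coupled oscillators with unequal symmetric delays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct pulse coupled oscillators that reach exact synchrony in finite time when each link of a connected undirected graph has its own unknown delay, fixed and equal in the two directions. Pulses carry neither data nor the identity of the sender. The oscillators time them without noise, store a few real numbers, may emit between firings, and know upper bounds on the delays and on the ratio of natural frequencies. A deterministic rule succeeds from every initial state if the natural frequencies are rationally independent. A random rule succeeds almost surely without that condition, and on graphs of bounded degree it takes, with high probability, a time linear in the diameter. Given one unbounded counter, the random rule converges without prior bounds. We also exhibit a network on which no deterministic rule synchronizes identical oscillators from every state.
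\end{abstract}

\maketitle

Pulse coupled oscillators (PCOs) describe how a population can come to share a rhythm when its members exchange nothing but brief, identical signals \cite{MS}. Because such signals are cheap to send and to detect, the model has also become a design principle for clock synchronization in wireless sensor networks \cite{HS}. A sensor network, however, presents three difficulties at once: its graph is irregular, its clocks run at different rates, and its signals arrive after delays that vary from link to link.

Several PCO systems overcome some of these difficulties. For identical oscillators with a common delay, a combination of inhibition and excitation gives synchrony on a broad class of graphs from an explicit set of initial phases \cite{NF1,NF2}. Random omission of pulses gives almost sure convergence from arbitrary phases \cite{K12,K17}. The delays may then differ, but they must fluctuate and repeatedly approach a common minimum, and the frequencies are again identical. Nishimura \cite{N} admitted unequal frequencies by letting pulses change frequency as well as phase. His system converges to exact synchrony on connected undirected graphs, in the limit of infinitely slow frequency response, from states in which neighbors already fire within one delay of each other. That delay is the same on every link, is less than $1/4$, and is built into the frequency response curve.

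Fixed unequal delays have remained an obstacle. In the simulations of Ref.~\cite{N} they leave a permanent spread in phase. For excitatory coupling with a refractory period they produce fixed points with a phase gap of up to one delay on each link \cite{Ferrari}. The usual remedy is to measure round trips, but existing methods rely on time-stamped packets from identified senders \cite{FGK,DW} or on designated cluster heads \cite{PulseSS}. An oscillator that hears only anonymous pulses does not know who sent a pulse, or whether that pulse was a response to its own.

The main result of this paper is a PCO system that attains exact synchrony on every connected undirected graph with unequal frequencies and unknown symmetric delays that differ between links. Given upper bounds on the delays and on the frequency ratio, it does so in finite time, from every initial state, and with no singular limit. The rule is deterministic for rationally independent natural frequencies, and hence for almost all of them, while a random version covers the rest. To our knowledge, exact synchrony has not previously been proved for anonymous pulses under such delays. The networks of Ref.~\cite{N} are a special case, but our rule is a different one: it uses memory, and it separates emitting from firing.

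We begin with a pair of neighbors and show that three pulses let one read the phase and frequency of the other, in a way that the rest of the network can interrupt but cannot falsify. We then pass these readings along paths to synchronize the whole graph. Next we bound the probability that the random version has converged by a given time, and remove its need for prior bounds. Last, we show that randomness or heterogeneity is necessary, and so is a departure from emitting in unison.

Consider a connected undirected graph with $N\ge2$ vertices, diameter $D$ and maximum degree $\Delta$, and let $\mathcal N(i)$ be the set of neighbors of $i$. A pulse emitted by $j$ reaches each $i\in\mathcal N(j)$ after a fixed delay
\[
\tau_{ij}=\tau_{ji}\in(0,\bar\tau].
\]
The receiver learns only the time of arrival, and simultaneous pulses count as one arrival. Oscillator $i$ has a fixed natural frequency $\Omega_i\in[1,\kappa]$, which it does not know. It measures an interval of length $t$ as $\Omega_i t$ units of \emph{natural time}. Its phase $\phi_i\in\mathbb R/\mathbb Z$ obeys
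\[
\frac{d\phi_i}{dt}=\omega_i=\mu_i\Omega_i ,
\]
where $\mu_i\ge1$ is adjustable, and it \emph{fires} when $\phi_i$ passes through $0$. A period thus lasts at most $1$, in both real and natural time. The bounds $\kappa\ge1$ and $\bar\tau>0$ are arbitrary, so a delay may span many periods.

Call a function $t\mapsto\omega t+c \pmod 1$ a \emph{rhythm} of frequency $\omega$. Between adjustments each phase follows a rhythm. The network is in \emph{exact synchrony} from time $t$ if all phases follow one and the same rhythm on $[t,\infty)$.

Fix any $\epsilon>0$ and set
\begin{equation}
K=3\kappa,\quad L=1+\bar\tau,\quad T_m=K^mL,\quad S=3T_4 .
\label{const}
\end{equation}
We will often use $T_m/\kappa=3T_{m-1}$ and $K\ge3$. Each oscillator carries a slow phase $\theta_i\in\mathbb R/\mathbb Z$ with $d\theta_i/dt=\Omega_i/(4\kappa S)$, whose zeros are its \emph{wake times}. A wake time starts a \emph{session} unless one is already in progress. Outside its sessions an oscillator is quiescent: its phase keeps turning, but it neither hears nor emits. A session of $i$ that starts at time $r$ runs as follows.

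\emph{Listen.} Let $s$ be the first firing of $i$ at or after $r+2T_4/\Omega_i$. If nothing arrives in $[r,s]$, then $i$ calls. Otherwise let $a$ be the first arrival. If $a<r+T_4/\Omega_i$ the session ends, and if not, $i$ answers.

\emph{Answer.} Let $b$ be the first firing of $i$ at or after $a+T_2/\Omega_i$, and let $v=2b-a$ be the mirror image of $a$ about that firing. Any arrival in $(a,v]$ ends the session. If there is none, $i$ emits at $v$ and at $v+1/\omega_i$, and the session ends.

\emph{Call.} The oscillator emits at $s$ and listens until $z=s+T_3/\Omega_i$, when the session ends. Suppose that $(s,z]$ contains exactly two arrivals $u<u'$, and that
\begin{equation}
s+T_1/\Omega_i\le u\le z-T_1/\Omega_i .
\label{accept}
\end{equation}
Then at time $z$ the oscillator takes as its \emph{reading} the rhythm
\begin{equation}
\rho(t)=\omega'\Big(t-\frac{s+u}{2}\Big) \bmod 1,\qquad \omega'=\frac1{u'-u}.
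\label{reading}
\end{equation}
If $\omega'>\omega_i$, it \emph{adopts} the reading: $\omega_i\gets\omega'$ and $\phi_i\gets\rho(z)$. If $\omega'=\omega_i$ but $\rho(z)\ne\phi_i(z)$, it \emph{detunes}:
\begin{equation}
\mu_i\gets\epsilon\big(\lfloor\mu_i/\epsilon\rfloor+1\big).
\label{detune}
\end{equation}
In every other case nothing changes. Values at the instant of an adjustment are taken after it.

Every step can be carried out in natural time. Besides $\phi_i$, $\mu_i$ and $\theta_i$, an oscillator stores only the stage and age of its session and at most three event times. Each change of rhythm strictly increases the frequency, and detuning increases it by a factor of at most $1+\epsilon$. In natural time, and therefore also in real time, a session lasts at most $2T_4+1+\max\{T_3,2T_2+3\}<S$.

An initial state consists of arbitrary $\phi_i$, $\theta_i$ and $\mu_i\ge1$, any finite set of pulses in transit, and sessions in progress whose stored times may be false. We stipulate that a session is abandoned at natural age $S$. A session in progress at time $0$ is then over by time $S$, having emitted at most two pulses and acted on at most one, possibly false, reading. A start is \emph{quiet} if there are no sessions in progress and no pulses in transit.

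This system departs from Ref.~\cite{N} in two main respects. Quiescence now fills most of the time and suppresses emission, and the response curves are replaced by an exchange of three pulses. The ingredients have their own histories. The midpoint in Eq.~(\ref{reading}) is Einstein's synchronization procedure \cite{Einstein}, listening before emitting is carrier sensing \cite{KT}, and copying the fastest clock is the maximum consensus of Ref.~\cite{He}. Random and periodic wake times are both used for neighbor discovery \cite{MB,DC}. What must be shown is that these ideas can work together when pulses have no content.

We first consider a caller and one of its neighbors. Say that a reading taken at time $z$ is \emph{faithful} if it is a rhythm that some neighbor of the caller followed before $z$.

\begin{lemma}\label{faithful}
Whatever the wake times, every reading taken after time $2S$ is faithful. After a quiet start, every reading is faithful.
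\end{lemma}

\begin{proof}
Let $i$ take a reading, with $s,u,u',z$ as above. If $z>2S$, its session was not part of the initial state. Moreover $u>z-T_3>S+\bar\tau$, so a pulse arriving at $u$ was emitted after time $S$, in a session that was not part of the initial state either. After a quiet start both facts are automatic.

Let $j$ be a sender of such a pulse, and write $\tau=\tau_{ij}$. Let $r_j$ be the start of the session in which $j$ sent it, and $w$ the first emission of that session. The emissions of a session are at most $1$ apart, so $u-\tau-1\le w\le u-\tau$. By Eq.~(\ref{const}),
\begin{equation}
T_1/\kappa>2\bar\tau+1,\qquad T_4/\kappa\ge T_3 .
\label{guards}
\end{equation}
The first inequality and Eq.~(\ref{accept}) give $w>s+\tau$. No session emits before natural age $T_4$, and $w<z\le s+T_3$, so the second gives $r_j\le w-T_4/\kappa<s$. The call of $i$ therefore reaches $j$ at a time $s+\tau\in(r_j,w)$.

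A session that calls at $w$ has no arrival in $[r_j,w]$, and one that answers at $w$ has exactly one. Hence $j$ answered, with $a=s+\tau$. If $b$ is the firing about which it reflected, its two pulses reach $i$ at
\begin{equation}
2b-(s+\tau)+\tau=2b-s\quad\text{and}\quad 2b-s+\frac1{\omega_j}.
\label{cancel}
\end{equation}
The first of these times is $w+\tau\in(s,u]$, so it equals $u$. The second lies in $(u,u+1]$, which is contained in $(u,z]$ by Eqs.~(\ref{accept}) and (\ref{guards}), so it equals $u'$. Thus $\omega'=\omega_j$ and $(s+u)/2=b$, and the reading is the rhythm that $j$ followed during its session.
\end{proof}

The delay cancels in Eq.~(\ref{cancel}), although neither oscillator ever learns it. We next give a condition, involving only wake times, under which a reading does occur. Let $i$ and $j$ be neighbors, let $U=\mathcal N(i)\cup\mathcal N(j)$, which contains both, and let $t\ge2S$. The window $[t-2S,t+S]$ is a \emph{meeting} $j\to i$ if the oscillators of $U$ have just two wake times in it, one of $i$ and one of $j$, located at
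\begin{equation}
\begin{split}
r_i&\in t-2T_4/\Omega_i+[0,T_3],\\
r_j&\in t-T_4/\Omega_j+[-T_3,0].
\end{split}
\label{meet}
\end{equation}

\begin{lemma}\label{meeting}
During a meeting $j\to i$, oscillator $i$ takes a reading equal to the current rhythm of $j$.
\end{lemma}

\begin{proof}
Sessions in $U$ that began before the window, including those of the initial state, are over by $t-S$. Their pulses, and those initially in transit, arrive by $t-S+\bar\tau<t-2T_4$. Both $r_i$ and $r_j$ lie in $[t-2T_4,t]$. So both start sessions, and from $t-2T_4$ to $t+S$ the only pulses that reach $i$ or $j$ come from these two sessions.

By Eq.~(\ref{meet}), $i$ is due to call at some $s\in[t,t+T_3+1]$, while $j$ is not due before $t-T_3+T_4/\kappa=t+2T_3$. Hence $i$ calls, and its pulse reaches $j$ at $a=s+\tau_{ij}$, where
\[
r_j+T_4/\Omega_j\le t<a\le t+T_3+L<t+2T_3 .
\]
Thus $j$ answers. Since $T_2/\kappa\le b-a\le T_2+1$, the answer is completed inside the window, where nothing can interrupt it. Its first pulse reaches $i$ at a time $u$ with $u-s=2(b-a)+2\tau_{ij}$, so
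\[
6T_1\le u-s\le(2K^2+2)L\le3(K^2-1)L=\frac{T_3-T_1}{\kappa}.
\]
This implies Eq.~(\ref{accept}). The second pulse arrives by $u+1\le z$, and $z\le t+2T_3+1<t+S$. So $i$ hears exactly these two pulses, and by Eq.~(\ref{cancel}) it reads the rhythm of $j$. Answering does not alter that rhythm, so $j$ still follows it at time $z$.
\end{proof}

We now pass from pairs to the network. Call an interval $[t,t']$ a \emph{sweep} if, for every ordered pair of distinct oscillators, it contains meetings along the successive edges of a shortest path from the first to the second, each ending no later than the next begins. Frequencies never decrease, so Lemma~\ref{meeting} shows that across a sweep
\begin{equation}
\min_i\omega_i(t')\ge\max_i\omega_i(t).
\label{sweep}
\end{equation}
Adoption alone would leave different rhythms of equal frequency side by side. Detuning breaks such ties, and the next lemma shows that it soon stops.

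\begin{lemma}\label{four}
Suppose that all readings after time $t_0$ are faithful, and that no two detunings produce the same frequency. If $[t_0,t_1],\dots,[t_3,t_4]$ are sweeps, the network is in exact synchrony from time $t_4$. Its frequency lies in $[\omega_*,(1+\epsilon)\omega_*]$, where $\omega_*=\max_i\omega_i(t_0)$.
\end{lemma}

\begin{proof}
Consider the first time that anyone follows a given rhythm of frequency above $\omega_*$. This time is later than $t_0$. The rhythm cannot arise by adoption, since a faithful reading has been followed before, so it arises by detuning. Consequently,
\begin{quote}
$(*)$ among the rhythms ever followed, at most one has any given frequency above $\omega_*$.
\end{quote}
A detuning after $t_0$ involves two different rhythms of equal frequency, both of which have been followed. By $(*)$ it starts from a frequency of at most $\omega_*$. Adoption after $t_0$ never raises the maximum frequency. Hence no frequency ever exceeds $(1+\epsilon)\omega_*$.

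If all oscillators follow one rhythm at some time after $t_0$, they do so forever. Indeed, every earlier rhythm of every oscillator is strictly slower, so no faithful reading can cause a first change. It remains to find such a time.

By Eq.~(\ref{sweep}), all frequencies are at least $\omega_*$ at $t_1$. Suppose that they all equal $\omega_*$ at $t_2$. Then no rhythm changed in $(t_1,t_2]$, although every edge had a meeting. By Lemma~\ref{meeting}, neighbors with different rhythms would have caused a detuning. As the graph is connected, all rhythms agree at $t_2$.

Otherwise some frequency exceeds $\omega_*$ at $t_2$, and by Eq.~(\ref{sweep}) all do at $t_3$. No detuning can follow, so the maximum frequency is constant from $t_3$ on. At $t_4$ every oscillator has this frequency, and by $(*)$ all follow the same rhythm.
\end{proof}

Both the sweeps and the distinctness of detunings are supplied by the heterogeneity of the oscillators. This gives the main result.

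\begin{theorem}\label{main}
Consider a connected undirected graph with fixed symmetric delays in $(0,\bar\tau]$, and natural frequencies in $[1,\kappa]$ that are linearly independent over $\mathbb Q$. From every initial state the network is in exact synchrony from time
\begin{equation}
2S+4D(R+3S).
\label{time}
\end{equation}
Here $R=\max R_{ij}$ over ordered pairs of neighbors, and $R_{ij}<\infty$ depends only on $\kappa$, $\bar\tau$ and the natural frequencies of $i$, $j$ and their neighbors. After a quiet start the common frequency lies in $[\omega_+,(1+\epsilon)\omega_+]$, where $\omega_+=\max_i\omega_i(0)$.
\end{theorem}

\begin{proof}
By Eq.~(\ref{detune}), a detuning of $i$ produces a positive integer multiple of $\epsilon\Omega_i$. Two oscillators cannot produce the same frequency, because the ratio of their natural frequencies is irrational. One oscillator cannot produce a frequency twice, because its frequency increases.

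Fix neighbors $i$ and $j$. The wake times of $k\in U$, measured from $t$, are determined by $\theta_k(t)$. They are at least $4S$ apart, while a window has length $3S$. For $k\ne i,j$ there is thus an open arc of values of $\theta_k(t)$ for which $[t-2S,t+S]$ contains no wake time of $k$. For each of $i$ and $j$ there is an open arc for which it contains exactly one, placed as in Eq.~(\ref{meet}). The product of these arcs is a nonempty open set $O$ in the torus $(\mathbb R/\mathbb Z)^U$, and the window is a meeting whenever $t\ge2S$ and $(\theta_k(t))_{k\in U}\in O$.

By Kronecker's theorem \cite{HW}, every forward orbit of a linear flow on a torus is dense if the components of the velocity are linearly independent over $\mathbb Q$. The set of points that visit $O$ within time $y$ is open, and these sets increase with $y$ to cover the torus. By compactness, every point visits $O$ within some common time $R_{ij}$.

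It follows that every interval of length $R+3S$ in $[0,\infty)$ contains a meeting $j\to i$, for each ordered pair of neighbors. Every interval of length $D(R+3S)$ is then a sweep. Apply Lemmas~\ref{faithful} and \ref{four} with $t_0=2S$, or with $t_0=0$ after a quiet start.
\end{proof}

The time (\ref{time}) is uniform over initial states and delays, and the rule needs no information about the graph. If the start is not quiet, false readings may raise frequencies up to time $2S$, and the bound on the final frequency holds with $\max_i\omega_i(2S)$ in place of $\omega_+$.

Theorem~\ref{main} omits a set of natural frequencies of measure zero, and its constant $R$ is not explicit. Randomness removes both defects. In the \emph{random rule}, the wake times of each oscillator form a Poisson process of rate $\lambda>0$ in natural time, and Eq.~(\ref{detune}) is replaced by $\mu_i\gets(1+\epsilon\xi)\mu_i$ with $\xi$ uniform on $(0,1)$. All these random choices are independent.

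\begin{theorem}\label{random}
Consider the random rule on a connected undirected graph with fixed symmetric delays in $(0,\bar\tau]$ and any natural frequencies in $[1,\kappa]$. Let $q=(\lambda T_3)^2e^{-6\kappa\lambda S\Delta}$ and $0<\eta<1$. From every initial state, with probability at least $1-\eta$, the network is in exact synchrony from time
\begin{equation}
2S+12Sm,\qquad m=\Big\lceil\frac2q\Big(D+\ln\frac{4N^2}{\eta}\Big)\Big\rceil .
\label{randomtime}
\end{equation}
In particular, it synchronizes in finite time almost surely. After a quiet start the common frequency almost surely lies in $[\omega_+,(1+\epsilon)\omega_+]$.
\end{theorem}

\begin{proof}
Given the past, a detuned frequency has a continuous distribution, so almost surely no two coincide. Since $|U|\le2\Delta$, a given window is a meeting $j\to i$ with probability
\[
(\lambda T_3)^2\,\Omega_i\Omega_j\exp\Big(-3S\lambda\sum_{k\in U}\Omega_k\Big)\ge q ,
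\]
independently of all earlier wake times.

Divide $[2S,2S+12Sm]$ into four blocks of $m$ consecutive windows. Fix a block and a shortest path, and place a marker at the start of the path. Advance the marker whenever a window is a meeting along the edge ahead of it. Until it reaches the end, it advances in each window with conditional probability at least $q$. Let $X$ be binomial with parameters $m$ and $q$. The probability that the marker fails to finish is at most
\[
\mathbb P(X<D)\le e^D\,\mathbb E\,e^{-X}\le e^{D-mq/2}\le\frac{\eta}{4N^2}.
\]
By a union bound over blocks and ordered pairs, all four blocks are sweeps with probability at least $1-\eta$. Lemmas~\ref{faithful} and \ref{four} now apply with $t_0=2S$. After a quiet start, extend the first sweep back to $t_0=0$.
\end{proof}

Any rate $\lambda$ gives convergence on every connected graph. The choice $\lambda=1/(3\kappa S\Delta)$ gives $q=(27e\kappa^2\Delta)^{-2}$, and the time (\ref{randomtime}) becomes
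\[
O\Big(\kappa^8(1+\bar\tau)\,\Delta^2\big[D+\ln(N/\eta)\big]\Big),
\]
with a large absolute constant that we have not tried to reduce. For fixed $\kappa$, $\Delta$ and $\eta<1/2$, and for $\bar\tau\ge1$, this is $O(D\bar\tau)$, since $\ln N=O(D)$. No rule with the same guarantee on the final frequency can improve on that order. To see this, set all delays to $\bar\tau$ and take two quiet starts that differ only in the frequency at one end of a diameter, by enough to make the permitted final frequencies disjoint. The oscillator at the other end cannot distinguish them before time $D\bar\tau$.

If only convergence is wanted, the bounds $\kappa$ and $\bar\tau$ can be guessed. Let each oscillator keep a counter $h_i\ge0$ that advances with its natural time, and define its \emph{level} as the largest integer $n$ with $n!\le h_i+1$. At level $n$ it follows the random rule with $\kappa=\bar\tau=n$ and $\lambda=1/(nS)$. A session keeps the level at which it began.

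\begin{corollary}\label{universal}
This single rule almost surely reaches exact synchrony in finite time, from every initial state, on every connected undirected graph, for all positive natural frequencies and all fixed positive symmetric delays.
\end{corollary}

\begin{proof}
The rule refers only to natural time, so we may choose the unit of real time to make $\min_i\Omega_i=1$. Let $\kappa_0$ and $\tau_0$ be the largest natural frequency and the largest delay. For large $t$, the initial sessions are over, their pulses have arrived, and $t\le h_i(t)+1\le2\kappa_0t$ for all $i$.

A session of level $n$ lasts at most $243n^4(n+1)=o(n!)$. For large $t$, all sessions that intersect $[t-\tau_0,t]$ therefore began in $[t/2,t]$. Their starting values of $h_i+1$ differ by a factor of at most $4\kappa_0$, so their levels are large and differ by at most one. Once the initial sessions are excluded, the proof of Lemma~\ref{faithful} needs only Eq.~(\ref{guards}), read with the true bounds $\kappa_0,\tau_0$, the caller's $T_1$ and $T_3$, and the sender's $T_4$. These inequalities hold for large levels that differ by at most one. Hence all readings after some deterministic time are faithful.

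For large $n$, every oscillator has level $n\ge\max\{\kappa_0,\tau_0\}$ throughout $[n!,2\,n!]$, and no session still running has a higher level. Lemma~\ref{meeting} and the marker estimate then apply to windows in this interval, with $q=e^{-6\Delta}/(81n^4)$. For $\eta=1/n$ the four blocks have a length bounded by a polynomial in $n$, so they fit in the interval. By Lemma~\ref{four} with $t_0=n!$, synchrony holds from time $2\,n!$ with probability at least $1-1/n$. Let $n\to\infty$.
\end{proof}

It is natural to ask whether a more conventional system could do as well. Some condition such as symmetry of the delays is known to be needed: if the two directions of a link have unrelated unknown delays, clock offsets cannot be identified even from time-stamped packets \cite{FGK}. With anonymous pulses an obstruction survives for symmetric delays. We obtain it by combining the shifting argument of Ref.~\cite{LL} with the symmetry argument of Ref.~\cite{Angluin}.

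For this purpose a \emph{deterministic rule} is any causal, time-invariant law that determines the states, firings and emissions of an oscillator from its initial state, its natural frequency and its arrival times. It may use unlimited memory, count simultaneous pulses, and be tailored to the network, provided all oscillators use the same law. We assume that trajectories exist and are unique, with finitely many firings and emissions in bounded time. Say that a trajectory \emph{synchronizes} if the firing times $t_i^n$ of each oscillator can be numbered consecutively so that
\[
t_i^n-t_j^n\to0,\qquad t_i^{n+1}-t_i^n\to P
\]
for all $i,j$ and some $P>0$. This is weaker than exact synchrony in finite time.

Choose $\tau,\delta_1,\delta_2>0$ with $\delta_1/\delta_2$ irrational and $\tau+2\delta_k\le\bar\tau$ for $k=1,2$. Take the product of two rings of length four. Its vertices are the pairs $(p_1,p_2)\in\{1,2,3,4\}^2$, and an edge changes one coordinate by $\pm1$ modulo $4$. Define two networks by giving the edges $12$, $23$, $34$, $41$ in coordinate $k$ the delays
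\begin{align*}
A:&\quad \tau,\quad \tau+2\delta_k,\quad \tau,\quad \tau+2\delta_k;\\
B:&\quad \tau,\quad \tau+\delta_k,\quad \tau+2\delta_k,\quad \tau+\delta_k .
\end{align*}

\begin{theorem}\label{impossible}
Fix a deterministic rule and natural frequencies for the $16$ oscillators. Some trajectory on $B$ fails to synchronize if either (a) the natural frequencies are all equal, or (b) there is a synchronizing trajectory on $A$ along which all oscillators emit at the same times.
\end{theorem}

\begin{proof}
For $i=(p_1,p_2)$, let $x_i$ be the sum of those $\delta_k$ for which $p_k\in\{3,4\}$, so that $0\le x_i<\bar\tau$. At every vertex $i$ of $B$, the four numbers $\tau_{ij}+x_j-x_i$ with $j\in\mathcal N(i)$ are
\begin{equation}
\tau,\quad\tau+2\delta_1,\quad\tau,\quad\tau+2\delta_2 .
\label{lags}
\end{equation}
Indeed, in coordinate $k$, positions $1$ and $2$ give $\tau$ and $(\tau+\delta_k)+\delta_k$, while positions $3$ and $4$ give $\tau+2\delta_k$ and $(\tau+\delta_k)-\delta_k$. The numbers (\ref{lags}) are also the four delays at every vertex of $A$.

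Let $\sigma_i(t)$, $t\ge0$, be the states along a trajectory on $A$ in which all oscillators have the same set $Y$ of emission times. After time $\bar\tau$, the arrivals at each oscillator are the elements of $Y$ increased by each of the numbers (\ref{lags}). On $B$, define
\[
\tilde\sigma_i(t)=\sigma_i(t+2\bar\tau-x_i),\qquad t\ge0 .
\]
Oscillator $j$ then emits at $y-2\bar\tau+x_j$ for $y\in Y$. Pulses with negative emission times that have not arrived before time $0$ are placed in transit initially. The pulse from $j$ reaches $i$ when the argument of $\sigma_i$ equals $y+\tau_{ij}+x_j-x_i$. By Eq.~(\ref{lags}), each oscillator receives exactly the shifted copy of its input on $A$. Hence $\tilde\sigma$ is a trajectory on $B$.

The trajectories $\sigma$ and $\tilde\sigma$ cannot both synchronize. If they did, they would have the same limiting period $P$. Relative to $(1,1)$, the shift delays $(3,1)$ by $\delta_1$ and $(1,3)$ by $\delta_2$, whereas renumbering firings changes limiting differences only by integer multiples of $P$. Both $\delta_1$ and $\delta_2$ would be such multiples, contrary to the irrationality of their ratio. This proves case (b).

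In case (a), start all oscillators on $A$ in the same state with no pulses in transit. They have the same incoming delays, so by induction over intervals of length $\tau$ they have the same states, emissions and firings forever. If $\tilde\sigma$ synchronized, the intervals between these common firings would converge to a positive limit, and $\sigma$ would synchronize as well. Hence $\tilde\sigma$ does not.
\end{proof}

Theorems~\ref{main} and \ref{impossible}(a) show that on $B$ deterministic synchronization from every state is possible for almost all natural frequencies, yet impossible for equal ones. This is a counterpart, for pulse coupling and global convergence, of the observation that synchrony can require nonidentical oscillators \cite{NM}. Case (b) holds for all natural frequencies. It shows that a deterministic system that emits exactly when it fires, and that can fire periodically in unison on $A$, must fail from some state on $B$, whatever its response curves or memory.

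In summary, anonymous pulses suffice to cancel unknown symmetric delays and to bring oscillators of unequal frequency into exact synchrony on any connected undirected graph. Given bounds on the delays and frequencies, this is achieved deterministically for rationally independent frequencies and almost surely for the others. The proofs assume constant delays, constant natural frequencies and exact timing. Since frequencies can only increase, measurement errors could accumulate, and we make no claim about robustness to noise. Finding a robust version remains open, as does the deterministic case of frequencies that are distinct but rationally dependent.

\begin{thebibliography}{99}

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. \textbf{50}, 1645 (1990).

\bibitem{HS} Y.-W. Hong and A. Scaglione, IEEE J. Sel. Areas Commun. \textbf{23}, 1085 (2005).

\bibitem{NF1} J. Nishimura and E. J. Friedman, Phys. Rev. Lett. \textbf{106}, 194101 (2011).

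\bibitem{NF2} J. Nishimura and E. J. Friedman, Phys. Rev. E \textbf{86}, 025201 (2012).

\bibitem{K12} J. Klinglmayr, C. Kirst, C. Bettstetter, and M. Timme, New J. Phys. \textbf{14}, 073031 (2012).

\bibitem{K17} J. Klinglmayr, C. Bettstetter, M. Timme, and C. Kirst, IEEE Trans. Autom. Control \textbf{62}, 1606 (2017).

\bibitem{N} J. Nishimura, Phys. Rev. E \textbf{91}, 012916 (2015); arXiv:1401.2469.

\bibitem{Ferrari} L. Ferrari, A. Scaglione, R. Gentz, and Y.-W. P. Hong, IEEE/ACM Trans. Netw. \textbf{25}, 1004 (2017); arXiv:1705.05954.

\bibitem{FGK} N. M. Freris, S. R. Graham, and P. R. Kumar, IEEE Trans. Autom. Control \textbf{56}, 1352 (2011).

\bibitem{DW} J. Du and Y.-C. Wu, IEEE Trans. Wireless Commun. \textbf{12}, 5908 (2013); arXiv:1607.03830.

\bibitem{PulseSS} R. Gentz, A. Scaglione, L. Ferrari, and Y.-W. P. Hong, IEEE Internet Things J. \textbf{3}, 1222 (2016).

\bibitem{Einstein} A. Einstein, Ann. Phys. (Leipzig) \textbf{17}, 891 (1905).

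\bibitem{KT} L. Kleinrock and F. A. Tobagi, IEEE Trans. Commun. \textbf{23}, 1400 (1975).

\bibitem{He} J. He, P. Cheng, L. Shi, J. Chen, and Y. Sun, IEEE Trans. Autom. Control \textbf{59}, 660 (2014).

\bibitem{MB} M. J. McGlynn and S. A. Borbash, in \emph{Proc. ACM MobiHoc} (2001), p.~137.

\bibitem{DC} P. Dutta and D. Culler, in \emph{Proc. ACM SenSys} (2008), p.~71.

\bibitem{HW} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 5th ed. (Oxford University Press, 1979), Theorem 444.

\bibitem{LL} J. Lundelius and N. Lynch, Inf. Control \textbf{62}, 190 (1984).

\bibitem{Angluin} D. Angluin, in \emph{Proc. 12th ACM Symposium on Theory of Computing} (1980), p.~82.

\bibitem{NM} T. Nishikawa and A. E. Motter, Phys. Rev. Lett. \textbf{117}, 114101 (2016).

\end{thebibliography}

\end{document}
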